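# On the Minimax Sample Complexity of Predictive Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive sparse coding trains a dictionary of $k$ atoms together with a linear predictor that acts on LASSO codes. For $m$ examples, Mehta and Gray bounded its generalization error by $\tilde O(\sqrt{dk/m})$ in dimension $d$. In infinite dimension they used an extra unlabeled sample to obtain $\tilde O(\sqrt{k^2s/m})$, where $s$ bounds the sparsity of the codes. Under their incoherence and margin conditions, and without unlabeled data, we prove a bound that is
$$\tilde O\big(\sqrt{ks_*/m}\big),\qquad s_*=\min\{s,\ \sqrt d,\ \sqrt{m/k}\},$$
with respect to $d,k,s$ and $m$. However large $s$ is, the overcomplete rate is therefore at most $d^{1/4}\sqrt{k/m}$, and the infinite-dimensional rate is at most $(k/m)^{1/4}$. We also prove a lower bound for all learning algorithms. It matches in each of the three regimes, up to logarithms and a factor $s_*^{o(1)}$.

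## 1 Introduction

A sparse coder represents a point $x$ by the solution of a LASSO problem whose design matrix is a dictionary $D$. In *predictive* sparse coding, $D$ is trained so that a linear function of the code predicts a label (Mairal et al., 2012). Bounds for reconstructive dictionary learning (Maurer and Pontil, 2010; Vainsencher et al., 2011) control the optimal value of the LASSO. The predictive problem requires control of its minimizer, which is much less stable.

Mehta and Gray (2012) gave the first learning bounds for this problem. They proved that a code with a positive *margin* is stable under small perturbations of an incoherent dictionary, and they derived the two rates quoted above. They asked whether the unlabeled sample can be removed, whether their sparsity and incoherence factors are necessary, whether fast rates hold, and what lower bounds can be shown. Kumagai (2016) later proved stability in a columnwise norm. Sulam et al. (2020) extended the $\tilde O(\sqrt{dk/m})$ bound to adversarial risk, certifying the margin on held-out data. We know of no published improvement of either rate.

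These analyses cover the space of dictionaries, or its $k\times k$ factors, in a matrix norm. That costs $dk$ or $k^2$ degrees of freedom. We instead compare dictionaries through a random projection. Dictionaries with nearly equal projections encode the sample in nearly the same way, even if they are far apart.

**Contributions.**

1. One learning bound that improves both of Mehta and Gray's rates and uses no unlabeled sample. Its explicit dependence on $s$ saturates, and its dependence on the incoherence $\mu$ is $\mu^{-1/2}$ in place of $\mu^{-1}$ (Theorem 2).
2. Variants with no margin, with weaker incoherence, and with a fast rate (Theorem 3). For the elastic net, no condition on the dictionary or the data is needed (Corollary 1).
3. A nearly matching minimax lower bound. We obtain it by making the LASSO run the local decoder of a Reed–Muller code (Theorem 4).

### 1.1 The predictive sparse coding problem

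Let $H$ be a real separable Hilbert space of dimension $d\le\infty$, with unit ball $B_H$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. A dictionary is a tuple $D=(D_1,\dots,D_k)\in B_H^k$. For $\lambda\in(0,1]$, the code $\varphi_D(x)$ is a minimizer over $z\in\mathbb R^k$ of
$$Q_{D,x}(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
This is the normalization used in Mehta and Gray's definition of the margin and in their stability proof. Ties are broken by any measurable rule. A vector $z$ is a minimizer if and only if
$$|\langle D_j,x-Dz\rangle|\le\lambda\ \text{ for all } j,\qquad \langle D_j,x-Dz\rangle=\lambda\operatorname{sign}z_j\ \text{ whenever } z_j\ne0. \tag{1}$$

The class $\mathcal F$ consists of the pairs $f=(D,w)$ with $\|w\|\le r$, acting by $f(x)=\langle w,\varphi_D(x)\rangle$. The loss $\ell:\mathcal Y\times\mathbb R\to[0,b]$ is $L$-Lipschitz in its second argument, and $\ell_f(x,y)=\ell(y,f(x))$. We observe $m\ge k$ iid examples from a distribution $P$ on $B_H\times\mathcal Y$. Their inputs are $\mathbf x=(x_1,\dots,x_m)$ and their empirical measure is $P_m$. As usual, suprema are assumed measurable.

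## 2 Conditions and main results

The first two definitions are due to Mehta and Gray.

**Definition 1 (Incoherence).** For $p\ge1$, let $\mu_p(D)=\min\{\|Dz\|^2:\|z\|=1,\ \|z\|_0\le p\}$.

**Definition 2 ($s$-margin).** For $s\in[k]$, let
$$\operatorname{margin}_s(D,x)=\max_{|S|=s}\ \min_{j\notin S}\big(\lambda-|\langle D_j,x-D\varphi_D(x)\rangle|\big),$$
where an empty minimum equals $\lambda$. Let $\operatorname{margin}_s(D,\mathbf x)=\min_i\operatorname{margin}_s(D,x_i)$.

By (1), a positive $s$-margin forces the code to be $s$-sparse.

**Definition 3 (Effective sparsity and dimension).** For $\eta\in(0,1]$ and $K>0$, let
$$d_*=\min\Big\{d,\frac mk\Big\},\qquad s_*=\min\Big\{s,\frac{\sqrt{d_*}}{\lambda}\Big\},\qquad d_s(\eta)=\min\Big\{d,\frac{s}{\eta^2},\frac1{\lambda^2\eta^4}\Big\},$$
$$R_s(K)=\min\Big\{b\sqrt{\frac{kd_*}{m}},\ K\sqrt{\frac{ks_*}{m}}\Big\}.$$

Below, $c$ and $C$ are positive absolute constants that may change from line to line. The notation $\tilde O$ hides such constants and a fixed power of $\log(2+m+1/\lambda+1/\mu+1/\tau+Lr/b)$. Here $\mu$ and $\tau$ are the incoherence and the margin, when the statement involves them.

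**Stability under sketching.** A *Gaussian sketch* $\Psi$ with $n$ rows is a matrix with iid $\mathcal N(0,1/n)$ entries. It acts on a finite-dimensional subspace that contains the vectors under discussion.

Fix $x_1,\dots,x_M\in B_H$, an integer $p\ge1$ and $\eta\in(0,1]$. Call a linear map $\Psi$ *faithful to $D$* if all $\|\Psi x_i\|$ and $\|\Psi D_j\|$ are at most $2$, and the following holds for every $i$ and every $S\subseteq[k]$ with $|S|\le p$. Among vectors supported on $S$, let $z$ minimize $Q_{D,x_i}$, and let $\tilde z$ minimize $Q_{\Psi D,\Psi x_i}$ to within $\eta^2$. Then
$$\|D(z-\tilde z)\|\le2\eta,\qquad \max_{j\in[k]}\big|\langle D_j,x_i-Dz\rangle-\langle\Psi D_j,\Psi(x_i-D\tilde z)\rangle\big|\le3\eta .$$

**Theorem 1 (Sketching Stability).** *The identity is faithful to every dictionary. For each $D$, a Gaussian sketch with*
$$n\ge C\min\{p\eta^{-2},\ \lambda^{-2}\eta^{-4}\}\log(2kM)$$
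*rows is faithful to $D$ with probability at least $1/2$.*

*Proof sketch.* The objective grows quadratically in $\|D(z-\tilde z)\|$, so it suffices to control the distortion of the residuals. The residuals lie in a union of low-dimensional subspaces, which gives the first size. They also lie in a polytope with few vertices, which gives the second. Appendix A contains the full proof. ∎

Both sketch sizes are familiar from approximating the objective value in sparse regression and the LASSO (Pilanci and Wainwright, 2015; Mai et al., 2023). Theorem 1 is a variant of those results, in the form that we need for counting encoders.

### 2.1 Main results

**Theorem 2 (Learning Bound).** *With probability at least $1-\delta$, the following holds for every $s\in[k]$ and every $f=(D,w)\in\mathcal F$ with $\mu:=\mu_{2s}(D)>0$ and $\tau:=\operatorname{margin}_s(D,\mathbf x)>0$:*
$$(P-P_m)\ell_f\le\tilde O\left(R_s\Big(\frac{Lr}{\sqrt\mu}\Big)+\frac{b\,k\,d_s(\tau)}{m}+b\sqrt{\frac{\log(2/\delta)}m}\right).$$

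**Theorem 3 (Weaker Conditions and a Fast Rate).** *Fix $\gamma\in(0,1]$. With probability at least $1-\delta$, the following hold for every $s\in[k]$ and every $f=(D,w)\in\mathcal F$.*

*(a) If $\mu:=\mu_{2s}(D)>0$, then*
$$|(P-P_m)\ell_f|\le b\,(P+P_m)\{\|\varphi_D(x)\|_0>s\}+\tilde O\left(R_s\Big(\frac{Lr}{\sqrt\mu}\Big)+b\sqrt{\frac{\log(2/\delta)}m}\right).$$

*(b) If $\mu:=\mu_s(D)>0$ and $\tau:=\operatorname{margin}_s(D,\mathbf x)>0$, then*
$$(P-P_m)\ell_f\le\tilde O\left(R_s\Big(\frac{Lr}{\sqrt\mu}+\frac b\tau\Big)+b\sqrt{\frac{\log(2/\delta)}m}\right)$$
*and*
$$P\ell_f\le(1+\gamma)P_m\ell_f+\tilde O\Big(\frac{b\,(dk+\log(2/\delta))}{\gamma m}\Big).$$

**Theorem 4 (Minimax Lower Bound).** *Suppose that $0<\lambda,\mu\le c$, that $C\le s\le k$, that $d\ge Cs\log(2k)$, and that $d_*\ge\lambda^{-6}+\mu^{-2}$. Let $\ell(y,u)=\min\{b,L|y-u|\}$. There are finite sets $X\subset B_H$ and $\mathcal F_0\subset\mathcal F$ with the following properties.*

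*(i) Every $(D,w)\in\mathcal F_0$ has $\mu_{2s}(D)\ge\mu$ and $\operatorname{margin}_s(D,x)\ge\lambda/2$ for all $x\in X$.*

*(ii) For every learning algorithm, whose output $\hat h$ may be any function, some distribution $P$ on $X\times\mathbb R$ satisfies*
$$\mathbb E\,P\ell_{\hat h}-\min_{f\in\mathcal F_0}P\ell_f\ \ge\ e^{-C\sqrt{\log s_*}\,\log\log s_*}\;R_s\Big(\frac{Lr}{\sqrt\mu}\Big).$$

*(iii) For some distribution on $X\times\mathbb R$, the same lower bound holds for $\mathbb E\max_{f\in\mathcal F_0}(P-P_m)\ell_f$.*

**Corollary 1 (Elastic Net).** *Add $\frac\mu2\|z\|^2$ to the encoder's objective, where $\mu\in(0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|(P-P_m)\ell_f|\le\tilde O\Big(R_k(Lr/\sqrt\mu)+b\sqrt{\log(2/\delta)/m}\Big).$$
*Parts (ii) and (iii) of Theorem 4 hold for this encoder with $s=k$, and with the condition $d\ge Cs\log(2k)$ weakened to $d\ge C\log(2k)$.*

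### 2.2 Discussion of Theorems 2–4

Hold $\lambda,\mu,\tau,L,r,b$ fixed and ignore logarithms. The rates compare as follows.

| Setting | Mehta and Gray | This paper |
|---|---|---|
| Overcomplete | $\sqrt{dk/m}$ | $\sqrt{k\min\{s,\sqrt d,\sqrt{m/k}\}/m}$ |
| Infinite-dimensional | $\sqrt{k^2s/m}$, with unlabeled data | $\min\{\sqrt{ks/m},\ (k/m)^{1/4}\}$ |
| Infinite-dimensional, elastic net | $k^{3/2}/\sqrt m$ | $\min\{k/\sqrt m,\ (k/m)^{1/4}\}$ |

The margin term of Theorem 2 is at most $bk/(\lambda^2\tau^4m)$, so it is of lower order here. Accuracy $\varepsilon$ is reached with
$$\tilde O\Big(\frac{k}{\varepsilon^2}\min\{s,\ \sqrt d,\ \varepsilon^{-2}\}\Big)$$
examples. This is nearly linear in $k$, uniformly in $d$ and $s$.

Once $s$ exceeds $\sqrt{d_*}/\lambda$, it affects the main term only through the incoherence. Large supports are compatible with constant incoherence when the atoms share a common component. For example, the atoms $(e_0+e_j)/\sqrt2$ have $\mu_k\ge1/2$, and $x=e_0$ activates all of them if $\lambda<1/\sqrt2$.

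The proof of Theorem 3(a) also gives a learner with expected excess risk $\tilde O(R_s(Lr/\sqrt\mu))$. Its comparators are all hypotheses with $\mu_{2s}\ge\mu$ whose codes are almost surely $s$-sparse. In the range of Theorem 4, $R_s(Lr/\sqrt\mu)$ is therefore the minimax rate, up to logarithms and a factor $s_*^{o(1)}$. In particular, the factor $\mu^{-1/2}$ is necessary, and the growth as $\sqrt s$ is necessary until $s$ reaches $\sqrt{d_*}/\lambda$.

Theorem 3(b) has the hypotheses of Mehta and Gray's overcomplete bound, without their requirement $m>387/(\tau^2\lambda)$. If an unlabeled sample is available, Theorem 3(a) removes the margin entirely. Indeed, if a learned encoder is $s$-sparse on $m$ fresh points, then $P\{\|\varphi_D(x)\|_0>s\}\le\log(k/\delta)/m$ with confidence $1-\delta$. Thus either a margin or a second sample suffices. One cannot do without both.

**Proposition 1.** *Let $d=\infty$, $k=3$, $r=1$ and $\lambda=1/4$. There is a $1$-Lipschitz loss with values in $[0,1/2]$ such that, for every $m$, some $P$ has the following property. For every sample there is a hypothesis that is $1$-sparse on the sample, has $\mu_2(D)\ge1/6$, and satisfies $(P-P_m)\ell_f\ge1/4$.*

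Corollary 1 and Proposition 1 are proved in Appendix C.

## 3 Tools

### 3.1 Symmetrization by ghost sample

The following is a relative-deviation form of the usual ghost sample argument for margin bounds (Bartlett, 1998). Appendix B gives a proof.

**Lemma 1 (Ghost Sample).** *Let each index $f$ have two $[0,1]$-valued functions $g_f^-$ and $g_f^+$. Suppose that for any $2m$ examples there is a set of at most $e^h$ vectors in $[0,1]^{2m}$ such that, for each $f$, one of these vectors lies between $g_f^-$ and $g_f^+$ on those examples. Then for $\gamma\in(0,1]$, with probability at least $1-\delta$, every $f$ satisfies*
$$Pg_f^-\le(1+\gamma)P_mg_f^++\frac{C(h+\log(2/\delta))}{\gamma m}.$$

### 3.2 Rademacher averages and random matrices

For a class $\mathcal G$ of $[0,b]$-valued functions, let $\mathcal R=\mathbb E_\sigma\sup_g\frac1m\sum_i\sigma_ig(x_i,y_i)$, where the $\sigma_i$ are independent signs. By symmetrization, each of $\sup_g(P-P_m)g$ and $\sup_g(P_m-P)g$ has mean at most $2\mathbb E\mathcal R$. By McDiarmid's inequality, each exceeds its mean by more than $b\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.

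Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal G$ in the maximum norm on the sample, and let $\Delta$ bound its diameter. Massart's lemma and Dudley's chaining bound give, for $0<\varepsilon\le\Delta$,
$$\mathcal R\le\varepsilon+b\sqrt{\frac{2\log\mathcal N(\varepsilon)}m},\qquad \mathcal R\le C\varepsilon+\frac C{\sqrt m}\int_\varepsilon^\Delta\sqrt{\log\mathcal N(u)}\,du. \tag{2}$$

**Lemma 2 (Matrix Deviation; Liaw et al., 2017, Theorem 1.1).** *For a Gaussian sketch $\Psi$ with $n$ rows, a bounded set $T$ and a standard Gaussian vector $g$,*
$$\mathbb E\sup_{v\in T}\big|\|\Psi v\|-\|v\|\big|\le\frac C{\sqrt n}\,\mathbb E\sup_{v\in T}|\langle g,v\rangle| .$$

Liaw et al. attribute this Gaussian case to Schechtman. We also use that an $n\times N$ matrix with independent centered entries in $[-1,1]$ has expected operator norm at most $C(\sqrt n+\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5).

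### 3.3 Shattering

A subset of $\{\pm1\}^n$ with VC dimension $v$ has at most $\sum_{i\le v}\binom ni$ elements, by the Sauer–Shelah lemma. If it has at least $2^{n-1}$ elements, then $v\ge(n-1)/2$. This gives the following.

**Lemma 3 (Dense Sets Shatter).** *For $n\ge3$, a set containing at least half of $\{\pm1\}^n$ realizes all sign patterns on some set of at least $n/3$ coordinates.*

## 4 Learning bounds

We treat the overcomplete and infinite-dimensional settings together. The encoder may be unstable at points where it is not sparse. We therefore cover the solutions of all small restricted LASSO problems, and then express the predictor and the margin through those solutions.

### 4.1 Restricted codes and their entropy

If $z$ minimizes $Q_{D,x}$ among vectors supported on $S$, first-order optimality gives
$$Q_{D,x}(z')-Q_{D,x}(z)\ge\tfrac12\|D(z'-z)\|^2\quad\text{for all }z'\text{ supported on }S. \tag{3}$$

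Let $\mathcal F_{p,\mu}=\{(D,w)\in\mathcal F:\mu_p(D)\ge\mu\}$. For $f$ in this class and $|S|\le p$, the restricted minimizer $\varphi_{D,S}(x)$ is unique by (3). Its residual has norm at most $1$, so $\|\varphi_{D,S}(x)\|\le2/\sqrt\mu$. Define
$$f_S(x)=\langle w,\varphi_{D,S}(x)\rangle,\qquad \operatorname{cor}_{S,j}(D,x)=\langle D_j,x-D\varphi_{D,S}(x)\rangle,$$
$$\operatorname{gap}_S(D,x)=\min_{j\notin S}\big(\lambda-|\operatorname{cor}_{S,j}(D,x)|\big).$$
Each input $x$ defines a pseudometric on $\mathcal F_{p,\mu}$ of diameter at most $4$:
$$\rho_x(f,f')=\max_{|S|\le p,\ j\in[k]}\max\Big\{\frac{\sqrt\mu}r|f_S(x)-f'_S(x)|,\ \ |\operatorname{cor}_{S,j}(D,x)-\operatorname{cor}_{S,j}(D',x)|\Big\}.$$

**Lemma 4 (Margin from Restricted Codes).** *Let $\mu_s(D)>0$. If $|S|=s$ and $\operatorname{gap}_S(D,x)>0$, then $\varphi_{D,S}(x)$ is the only minimizer of $Q_{D,x}$. Moreover,*
$$\operatorname{margin}_s(D,x)=\max_{|S|=s}\big(\operatorname{gap}_S(D,x)\big)_+ .$$
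*Hence the margin is $1$-Lipschitz with respect to $\rho_x$ when $p\ge s$.*

*Proof.* If the gap is positive, $\varphi_{D,S}(x)$ satisfies (1) and is a global minimizer. By (3), all minimizers share its residual. They therefore vanish off $S$ and coincide with it, and the margin is at least the gap.

Conversely, suppose the margin is positive and is attained at $S$. Then $\varphi_D(x)$ vanishes off $S$, so it equals $\varphi_{D,S}(x)$, and $\operatorname{gap}_S$ equals the margin. Finally, the margin is never negative, by (1). ∎

The next proof projects the atoms and then rounds them, a device also used to compress Gram matrices (Alon and Klartag, 2017).

**Lemma 5 (Entropy of the Encoder).** *Let $p\le2s$, $\eta\in(0,1]$ and $x_1,\dots,x_M\in B_H$. In the pseudometric $\rho=\max_i\rho_{x_i}$, the class $\mathcal F_{p,\mu}$ has an $\eta$-cover by its own elements with log-cardinality at most*
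$$C\,k\,d_s(\eta)\log(2kM)\log\frac2{\lambda\eta}.$$

*Proof.* Let $\mathcal A\subset\mathcal F_{p,\mu}$ be finite, with pairwise distances greater than $7\eta$. By Theorem 1 and averaging, a single map $\Psi$ into $\mathbb R^n$, with $n\le Cd_s(\eta)\log(2kM)$, is faithful to at least half of $\mathcal A$. We use the identity if $d$ is the smaller dimension.

Put $\varepsilon=\lambda\eta^2/10$. Partition the ball of radius $2$ in $\mathbb R^n$ into at most $(1+8/\varepsilon)^n$ cells of diameter at most $\varepsilon$. Partition the ball of radius $r$ in $\mathbb R^k$ into at most $(1+4/\eta)^k$ cells of diameter at most $r\eta$. Label each member of the faithful half by the cells of $\Psi D_1,\dots,\Psi D_k$ and $w$. We claim that the labels are distinct.

Suppose that $(D,w)$ and $(D',w')$ have the same label. Fix $x=x_i$ and $|S|\le p$. Let $\tilde Q,\tilde Q'$ be the two sketched objectives, with minimizers $\tilde z,\tilde z'$ on $S$. Comparison with $0$ shows that each minimizer has $\ell_1$ norm at most $2/\lambda$, and has residual norm at most $2$ in its own problem.

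Exchanging $\Psi D$ and $\Psi D'$ moves either residual by at most $2\varepsilon/\lambda=\eta^2/5$. Thus $|\tilde Q-\tilde Q'|\le\eta^2/2$ at both points, and
$$\tilde Q'(\tilde z)\le\tilde Q(\tilde z)+\tfrac{\eta^2}2\le\tilde Q(\tilde z')+\tfrac{\eta^2}2\le\tilde Q'(\tilde z')+\eta^2 .$$
So faithfulness applies to the same vector $\tilde z$ for both dictionaries. By incoherence, $\varphi_{D,S}(x)$ and $\varphi_{D',S}(x)$ are each within $2\eta/\sqrt\mu$ of $\tilde z$. It follows that
$$|f_S(x)-f'_S(x)|\le r\cdot\frac{4\eta}{\sqrt\mu}+r\eta\cdot\frac2{\sqrt\mu}=\frac{6r\eta}{\sqrt\mu}.$$
The two sketched correlations at $\tilde z$ differ by at most $2\varepsilon+2\eta^2/5\le\eta$. The true correlations therefore differ by at most $3\eta+\eta+3\eta$. This gives $\rho\le7\eta$, a contradiction.

Hence $|\mathcal A|\le2(1+8/\varepsilon)^{nk}(1+4/\eta)^k$. A maximal such set is a $7\eta$-cover. Replacing $\eta$ by $\eta/7$ finishes the proof. ∎

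**Lemma 6 (Lipschitz Surrogates).** *Let $p\le2s$. Suppose that the $[0,b]$-valued functions $g_f$, for $f\in\mathcal F_{p,\mu}$, satisfy $|g_f(x,y)-g_{f'}(x,y)|\le K\rho_x(f,f')$. On every sample, their Rademacher average is $\tilde O(R_s(K))$, where the logarithm may also involve $K/b$.*

*Proof.* We start with the first entry of $R_s$. If $d\ge m/k$, that entry is $b$ and there is nothing to prove. Otherwise, use the first bound in (2), together with Lemma 5 at $\eta=\min\{1,b/(Km)\}$ and the inequality $d_s(\eta)\le d$.

For the second entry, let $\eta_0=\sqrt{ks_*/m}\ge m^{-1/2}$. If $\eta_0\ge1$, the diameter bound $4K$ suffices. Otherwise, for $\eta_0\le\eta\le1$,
$$\eta^2d_s(\eta)=\min\Big\{d\eta^2,\ s,\ \frac1{\lambda^2\eta^2}\Big\}\le\min\Big\{s,\ \frac{\sqrt d}\lambda,\ \frac1{\lambda^2\eta_0^2}\Big\}\le s_* .$$
The first inequality takes the geometric mean of the first and third entries. For the second, either $s_*=\min\{s,\sqrt d/\lambda\}$, or $s_*=\sqrt{m/k}/\lambda$. In the latter case $1/(\lambda^2\eta_0^2)=s_*$.

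Lemma 5 and the second bound in (2) now give
$$\mathcal R\le CK\eta_0+CK\sqrt{\frac{ks_*}m}\,\log\frac{2m}\lambda\int_{\eta_0}^4\frac{d\eta}\eta\le CK\sqrt{\frac{ks_*}m}\,\log^2\frac{2m}\lambda .\qquad∎$$

### 4.2 Proofs of Theorems 2 and 3

It suffices to treat a fixed $s$ and fixed lower bounds $\mu$ and $\tau$. To obtain the uniform statements, use $\mu=2^{-i}$ and $\tau=2^{-j}$ with failure probability $\delta/(Cki^2j^2)$, for all $s\in[k]$ and $i,j\ge1$. Rounding the observed values down changes only constants and logarithms.

*Proof of Theorem 3(a).* For $f\in\mathcal F_{2s,\mu}$, define
$$\bar f(x)=\min_{|S|=s}\ \max_{|S'|=s}f_{S\cup S'}(x).$$
This is $(r/\sqrt\mu)$-Lipschitz in $f$ with respect to $\rho_x$.

Suppose that $\varphi_D(x)$ is supported in a set $S^*$ of size $s$. Then $f_T(x)=f(x)$ whenever $S^*\subseteq T$ and $|T|\le2s$. Taking $S=S^*$ shows that $\bar f(x)\le f(x)$. Taking $S'=S^*$ shows the reverse inequality. So $\bar f=f$ wherever the code is $s$-sparse.

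Apply Lemma 6 to $g_f=\ell_{\bar f}$ with $K=Lr/\sqrt\mu$, and then use $|\ell_f-\ell_{\bar f}|\le b\,\mathbf 1\{\|\varphi_D(x)\|_0>s\}$. ∎

The same Rademacher bound shows that empirical risk minimization over the functions $\bar f$, carried out to sufficient precision, has expected excess risk $\tilde O(R_s(Lr/\sqrt\mu))$. This is the learner mentioned in Section 2.2.

*Proof of Theorem 2.* Since $\mu_s\ge\mu_{2s}$, the hypotheses in question lie in $\mathcal F_{s,\mu}$. On this class, let
$$g_f^-=\mathbf 1\{\operatorname{margin}_s(D,x)=0\},\qquad g_f^+=\mathbf 1\{\operatorname{margin}_s(D,x)<\tau\}.$$
Given $2m$ inputs, take a $(\tau/3)$-cover from Lemma 5. If $(D',w')$ is the representative of $f$, then Lemma 4 shows that $\mathbf 1\{\operatorname{margin}_s(D',x_i)<\tau/2\}$ lies between $g_f^-$ and $g_f^+$.

By Lemma 1, with probability at least $1-\delta$, every $f$ with training margin at least $\tau$ satisfies
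$$P\{\|\varphi_D(x)\|_0>s\}\le Pg_f^-\le\tilde O\Big(\frac{k\,d_s(\tau)+\log(2/\delta)}m\Big).$$
All training codes of such an $f$ are $s$-sparse. Substitute these facts into Theorem 3(a). The term $\log(2/\delta)/m$ is absorbed by its square root whenever the theorem is nontrivial. ∎

*Proof of Theorem 3(b).* For $f\in\mathcal F_{s,\mu}$, let
$$g_f(x,y)=\min\Big\{b,\ \min_{|S|=s}\Big[\ell(y,f_S(x))+b\Big(1-\frac{\operatorname{gap}_S(D,x)}\tau\Big)_+\Big]\Big\}.$$
A set with positive gap has $f_S(x)=f(x)$, by Lemma 4. Any other set contributes at least $b$. Hence $g_f\ge\ell_f$ everywhere, with equality where the margin is at least $\tau$. If the training margin is at least $\tau$, we get $P\ell_f\le Pg_f$ and $P_m\ell_f=P_mg_f$. The first claim follows from Lemma 6 with $K=Lr/\sqrt\mu+b/\tau$.

For the second claim, use Lemma 1 with $g_f^+=g_f/b$ and $g_f^-=(g_f/b-2/m)_+$. A cover of radius $\min\{1,b/(Km)\}$ supplies the intermediate vectors $(g_{f'}/b-1/m)_+$. Its log-cardinality is $\tilde O(dk)$. ∎

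## 5 Lower bound

The construction has three steps. We first store many labels in a matrix of small operator norm, so that a fixed ReLU network with controlled weights can retrieve each label. We then simulate the network by nonnegative least squares. Finally, we embed many copies of that problem in one LASSO.

Storing labels in a linear layer and retrieving them with a Lipschitz map is an idea from neural network lower bounds (Magen and Shamir, 2023; Daniely and Granot, 2024). Briët et al. (2017) connect locally decodable codes with the failure of uniform convergence. Our decoder is the classical line decoder for Reed–Muller codes (see Yekhanin, 2012). The work here lies in making an incoherent LASSO with a margin carry out the decoding.

Throughout this section, $t\ge4$ is an integer and
$$q=2^t,\qquad N=q^t,\qquad\theta=\frac1{4q^3},\qquad V=\mathbb F_q^t .$$

### 5.1 A decoder with controlled weights

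**Lemma 7 (Storage).** *There are $A\in\mathbb R^{(N-1)\times2N}$ and $\beta,\omega\in\mathbb R^{N-1}$, with $\|A\|\le1$, $\|\beta\|\le1$ and $\|\omega\|\le1/\theta$, such that the network*
$$\operatorname{Net}(v)=1+\langle\omega,(Av_++\beta)_+\rangle$$
*has the following property. For every $n\ge1$ there are a set $J\subseteq[n]\times V$ with $|J|\ge nN/(9t^t)$ and vectors $g_{i,a}\in\mathbb R^{2N}$ of norm $\sqrt2$. For every $\sigma\in\{\pm1\}^J$, some matrix $U\in\mathbb R^{n\times2N}$ with rows $u_i$ satisfies*
$$\|u_i\|\le\sqrt2,\qquad\|U\|\le C(1+\sqrt{n/N}),\qquad\operatorname{Net}(u_i+g_{i,a})=\sigma_{i,a}\ \text{ for all }(i,a)\in J .$$

*Proof.* **The code.** A codeword is a function $\psi(v)=(-1)^{\operatorname{Tr}F(v)}$ on $V$. Here $F$ is a polynomial over $\mathbb F_q$ of total degree at most $q-2$, and $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence, for every one-dimensional subspace $Y\subset V$ and every $a\in V$,
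$$\psi(a)=\prod_{v\in Y\setminus\{0\}}\psi(a+v). \tag{4}$$

The polynomials form a space of functions of dimension $\binom{q-2+t}t\ge N/t^t$. So there is a set $I_0\subset V$ of that size on which a uniformly random $F$ produces independent uniform signs. By interpolation, the same is true on any $q-1$ distinct points.

**Flat codewords.** Let $\chi_\xi:V\to\{\pm1\}$ be the $N$ additive characters, and put $\hat\psi(\xi)=N^{-1/2}\sum_v\psi(v)\chi_\xi(v)$. Call $\psi$ *flat* if $\max_\xi|\hat\psi(\xi)|\le q$.

Let $h=(q-2)/2$, so that $h\ge t+1$. The $2h$-th moment of $\hat\psi(\xi)$ equals that of a normalized sum of independent signs, which is at most $(2h)^h\le q^h$. By Markov's inequality, $\psi$ fails to be flat with probability at most $Nq^{-h}\le1/2$. Flat codewords thus realize at least half of the patterns on $I_0$. By Lemma 3, they realize all patterns on a set $I$ with $|I|\ge N/(3t^t)$.

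**The network.** Index $y\in\mathbb R^{2N}$ by pairs $(\xi,\pm)$. For $v\ne0$, define
$$\Xi_y(v)=q\sum_\xi(y_{\xi,+}+y_{\xi,-})\chi_\xi(v).$$
The linear map $y\mapsto\Xi_y$ has norm at most $q\sqrt{2N}$. There are $(N-1)/(q-1)$ subspaces $Y$, and they are disjoint apart from $0$. For each $Y$ and each $j=0,\dots,q-2$, set
$$(Ay+\beta)_{Y,j}=\frac1{q^2\sqrt N}\Big(\sum_{v\in Y\setminus\{0\}}\frac{1-\Xi_y(v)}2-j\Big),\qquad \omega_{Y,j}=\varpi_j\,q^2\sqrt N\,\frac{q-1}{N-1},$$
where $\varpi_0=-2$ and $\varpi_j=4(-1)^{j+1}$ for $j\ge1$. Then
$$\|A\|\le\frac{q\sqrt{2N}\,(q-1)}{2q^2\sqrt N}\le1,\qquad\|\beta\|\le1,\qquad\|\omega\|\le4q^3 .$$

For integers $0\le e\le q-1$, we have $1+\sum_j\varpi_j(e-j)_+=(-1)^e$. Suppose that $\Xi_y(v)=\psi(a+v)$ for all $v\neq0$. Then $1+\langle\omega,(Ay+\beta)_+\rangle$ is the average over $Y$ of the products in (4), so it equals $\psi(a)$.

**The matrix.** For each $\sigma\in\{\pm1\}^{[n]\times I}$, fix flat codewords $\psi_i$ with $\psi_i(a)=\sigma_{i,a}$ on $I$. Given signs $\epsilon_{i\xi}$, put
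$$u_i(\xi,\pm)=\pm\frac{\epsilon_{i\xi}\hat\psi_i(\xi)}{q\sqrt N},\qquad g_{i,a}(\xi,\pm)=\pm\frac{\epsilon_{i\xi}\chi_\xi(a)}{\sqrt N}.$$
By flatness, $\|u_i\|\le\sqrt2$, and $y=(u_i+g_{i,a})_+$ satisfies
$$y_{\xi,+}+y_{\xi,-}=N^{-1/2}\big(1+\chi_\xi(a)\hat\psi_i(\xi)/q\big).$$
Fourier inversion gives $\Xi_y(v)=\psi_i(a+v)$ for $v\ne0$. Hence $\operatorname{Net}(u_i+g_{i,a})=\sigma_{i,a}$ for every choice of signs.

For fixed $\sigma$ and random signs, the bound of Section 3.2 gives $\|U\|\le C(1+\sqrt{n/N})$ with probability at least $1/2$. So one choice of signs achieves this for at least half of all $\sigma$. Fix that choice. A second application of Lemma 3 gives $J$. ∎

**Lemma 8 (Simulation).** *Let $\|v\|\le2\sqrt2$, and let $(\zeta_0,\zeta_1)$ minimize*
$$\|\zeta_0-v\|^2+\|\zeta_1-\theta(A\zeta_0+\beta)\|^2$$
*over the nonnegative orthant. Then $\|\zeta_0\|\le3$ and $\|\zeta_1\|\le1$. Moreover, $\zeta:=\theta^2+\theta\langle\omega,\zeta_1\rangle$ satisfies $|\zeta-\theta^2\operatorname{Net}(v)|\le4\theta^3$.*

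*Proof.* The optimality conditions read
$$\zeta_1=\theta(A\zeta_0+\beta)_+,\qquad\zeta_0=\big(v+\theta^2A^{\mathsf T}(-A\zeta_0-\beta)_+\big)_+ .$$
So $\|\zeta_0-v_+\|\le\theta^2(\|\zeta_0\|+1)$. This gives $\|\zeta_0\|\le3$, and then $\|\zeta_0-v_+\|\le4\theta^2$ and $\|\zeta_1\|\le4\theta$. Finally, $\zeta=\theta^2\big(1+\langle\omega,(A\zeta_0+\beta)_+\rangle\big)$ and $\|\omega\|\le1/\theta$. ∎

### 5.2 Embedding the decoder in the LASSO

**Lemma 9 (Shattering).** *Suppose that $\lambda,\mu\le c$, that $4N+2\le s\le k$, that $d\ge n+Cs\log(2k)$, and that*
$$0<\eta\le c\min\Big\{\lambda,\ \sqrt{\frac Nn},\ \frac1{\lambda\sqrt N},\ \frac{\sqrt\mu}\lambda\Big\}. \tag{5}$$
*Let $\alpha=r\eta\theta^2/(300\sqrt\mu)$. There is a set $X\subset B_H$ with $kn/(144t^t)\le|X|\le kn$ such that, for each $\sigma\in\{\pm1\}^X$, some $f_\sigma=(D,w)\in\mathcal F$ has $\mu_{2s}(D)\ge\mu$ and*
$$\operatorname{margin}_s(D,x)\ge\lambda/2,\qquad\tfrac34\alpha\le\sigma_xf_\sigma(x)\le\alpha\qquad\text{for all }x\in X .$$

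*Proof.* **Layout.** Reserve two *output atoms*, and form $\lfloor(k-2)/(4N)\rfloor\ge k/(16N)$ *blocks* of $4N$ atoms each. Any remaining atoms are *spare*. Let $S_B$ consist of the output atoms followed by block $B$. Write a vector supported on $S_B$ as
$$z=(o_+,o_-,z_0,z_1,z_2)\in\mathbb R\times\mathbb R\times\mathbb R^{2N}\times\mathbb R^{N-1}\times\mathbb R^{N+1}.$$
The parts $z_0,z_1$ will run the decoder. The part $z_2$ will keep the $\ell_1$ norm constant, so that the penalty does not interfere.

Let $\Sigma(z)$ be the sum of the entries of $z_0,z_1,z_2$. Let $\bar z$ be the sum of the entries of $z_0,z_1$, divided by $N+1$. With $\nu=240\sqrt\mu\le1$, define
$$Wz=\big(z_0,\ \ z_1-\theta Az_0,\ \ \nu(o_+-o_-)-\theta\langle\omega,z_1\rangle,\ \ z_2+\bar z\mathbf 1,\ \ \nu(o_++o_-)\big).$$
Note that $\|\bar z\mathbf 1\|\le\sqrt3\|(z_0,z_1)\|$. If $\|Wz\|=1$, solving successively gives $\|z_0\|\le1$, $\|z_1\|\le2$, $\|z_2\|\le5$ and $\|(o_+,o_-)\|\le\sqrt5/\nu$. Bounding the five components of $Wz$ from above as well, we obtain
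$$\frac\nu6\|z\|\le\|Wz\|\le5\|z\|. \tag{6}$$

By Lemma 2, there is a matrix $\Gamma$ with $k$ columns and at most $Cs\log(2k)$ rows such that
$$\sqrt\mu\|z\|\le\|\Gamma z\|\le2\sqrt\mu\|z\|\quad\text{for all $2s$-sparse }z.$$
Choose a unit vector $h_B$ for each block, with $|\langle h_B,h_{B'}\rangle|\le1/4$ for $B\ne B'$. Normalized random sign vectors in dimension $C\log(2k)$ suffice. Let $h_0$ be a further unit vector orthogonal to all of them.

**The dictionary.** The points will be indexed by triples $(B,i,a)$ with $(i,a)\in J$, which gives the stated bounds on $|X|$. Given their labels, let $U_B$ be the matrix of Lemma 7 for the labels of block $B$. By (5), $\eta\|U_B\|\le1$.

We use five orthogonal subspaces of $H$, of total dimension at most $n+Cs\log(2k)$. For $z$ supported on $S_B$, define
$$Dz=\Big(\frac{Wz}{10},\ \ \frac\eta{25}U_Bz_0,\ \ \Gamma z,\ \ T_Bz,\ \ 10\lambda\big[(o_++o_-)h_0+\Sigma(z)h_B\big]\Big).$$
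Here $T_B$ is the upper triangular Cholesky factor determined by
$$\|T_Bz\|^2=\frac{\|Wz\|^2}{100}-\Big\|\frac\eta{25}U_Bz_0\Big\|^2-\|\Gamma z\|^2 .$$
Each subtracted term is at most $\|Wz\|^2/400$, by $\|z_0\|\le\|Wz\|$ and (6). So this form is positive definite.

The restriction of the form to $(o_+,o_-)$ does not depend on $B$. Hence neither do the first two columns of $T_B$, and the output atoms are well defined. A spare atom is $(0,0,\Gamma_j,0,0)$.

Let $E$ denote the first four components of $D$. On $S_B$ we have $\|Ez\|^2=\|Wz\|^2/50$. By (6), every atom has norm at most $1$. The third component ensures that $\mu_{2s}(D)\ge\mu$. Choose $w$ so that $\langle w,z\rangle=r(o_+-o_-)/\sqrt2$.

**The points.** Put $\kappa_0=\eta/\nu$, $\kappa_1=6\eta\sqrt{N+1}$, and
$$v^\circ=\eta\Big(g_{i,a},\ \theta\beta,\ \theta^2,\ \frac6{\sqrt{N+1}}\mathbf 1,\ 1\Big).$$
The point with index $(B,i,a)$ is
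$$x=\Big(\frac{v^\circ}5,\ \frac{e_i}2,\ 0,\ 0,\ \big(10\lambda\kappa_0+\tfrac1{10}\big)h_0+\big(10\lambda\kappa_1+\tfrac1{10}\big)h_B\Big).$$
It does not depend on the labels. Since $\|v^\circ\|\le7\eta$, condition (5) gives $\|x\|\le1$.

**A candidate code.** Let $u_i$ be row $i$ of $U_B$, and let $v=v^\circ+\eta(u_i,0,0,0,0)$. For $z$ supported on $S_B$ we have $\langle x,Ez\rangle=\langle v,Wz\rangle/50$. If also $z\ge0$, expanding the squares gives
$$Q_{D,x}(z)=\text{const}+\frac{\|Wz-v\|^2}{100}+50\lambda^2(o_++o_--\kappa_0)^2+50\lambda^2(\Sigma(z)-\kappa_1)^2. \tag{7}$$

Apply Lemma 8 to $u_i+g_{i,a}$, and set
$$z_0=\eta\zeta_0,\qquad z_1=\eta\zeta_1,\qquad z_2=\Big(\frac{6\eta}{\sqrt{N+1}}-\bar z\Big)\mathbf 1,\qquad o_\pm=\frac{\eta(1\pm\zeta)}{2\nu}.$$
This vector is nonnegative, because $|\zeta|\le1$ and $\bar z\le\eta(3\sqrt{2N}+\sqrt N)/(N+1)$. It minimizes the contribution of the first two components of $Wz-v$, and it makes every other square in (7) vanish. It is therefore optimal among nonnegative vectors on $S_B$. Consequently $\langle D_j,x-Dz\rangle\le\lambda$ for $j\in S_B$, with equality when $z_j>0$.

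**Global optimality and margin.** The candidate has $\|Wz\|\le8\eta$, so $\|Ez\|\le2\eta$. Every atom satisfies
$$|\langle E_j,x\rangle|\le\frac{\|v^\circ\|}5+\frac{\sqrt2\,\eta}{50}\le2\eta .$$
The first four components thus contribute at most $4\eta\le\lambda/4$ in absolute value to any residual correlation.

The fifth component of the residual is $(h_0+h_B)/10$. It contributes exactly $\lambda$ for $j\in S_B$, and at most $\lambda/4$ in absolute value for every other atom. So the correlations are positive on $S_B$, and at most $\lambda/2$ in absolute value off $S_B$.

This verifies (1) and the margin bound. By Lemma 4, the candidate equals $\varphi_D(x)$. Finally,
$$f_\sigma(x)=\frac{r\eta\zeta}{240\sqrt{2\mu}},\qquad|\zeta-\theta^2\sigma_x|\le4\theta^3,$$
which places $\sigma_xf_\sigma(x)$ in $[3\alpha/4,\alpha]$. ∎

### 5.3 Proof of Theorem 4

**Parameters.** Since $s_*\ge\min\{s,1/\lambda\}$, we may assume that $s_*\ge4\cdot2^{16}+2$. Let $t$ be the largest integer with $4\cdot2^{t^2}+2\le s_*$. Then
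$$4\le t\le\sqrt{\log_2s_*},\qquad2^{-2t-4}s_*\le N\le s_* .$$
Take
$$n=\lceil d_*/4\rceil\le d_*/2,\qquad\eta=c\min\Big\{\sqrt{N/d_*},\ \frac{b\sqrt\mu}{Lr}\Big\}.$$
From $N\le\sqrt{d_*}/\lambda$ and the lower bound on $d_*$, we get
$$\frac N{d_*}\le\frac1{\lambda^2N},\qquad\frac N{d_*}\le\frac1{\lambda\sqrt{d_*}}\le\min\Big\{\lambda^2,\frac\mu{\lambda^2}\Big\}.$$
So (5) holds, and Lemma 9 provides $X$ and $\mathcal F_0=\{f_\sigma\}$. This proves (i). We also have $|X|\le m$ and $2L\alpha\le b$.

**Testing.** We use Assouad's method. Let $\varepsilon=\frac15\sqrt{|X|/m}$. Under $P_\sigma$, the input is uniform on $X$. The label is $\sigma_x\alpha$ with probability $(1+\varepsilon)/2$, and $-\sigma_x\alpha$ otherwise.

Clipping a prediction to $[-\alpha,\alpha]$ cannot increase its loss. A prediction $u$ in that interval has conditional risk $L(\alpha-\varepsilon\sigma_xu)$. In particular,
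$$P_\sigma\ell_{f_\sigma}\le L\alpha(1-3\varepsilon/4).$$

Flipping one sign of $\sigma$ changes the law of the sample by at most $3m\varepsilon^2/|X|$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniformly random $\sigma$, the clipped output of any algorithm therefore satisfies $\mathbb E[\sigma_x\hat h(x)]\le\alpha/4$ at each $x$. Its average risk is at least $L\alpha(1-\varepsilon/4)$.

So for some $\sigma$, the expected excess risk is at least
$$\frac{L\alpha\varepsilon}2\ \ge\ c\,\theta^2t^{-t/2}\min\Big\{Lr\sqrt{\frac{kN}{\mu m}},\ b\sqrt{\frac{kd_*}m}\Big\}\ \ge\ t^{-Ct}R_s\Big(\frac{Lr}{\sqrt\mu}\Big).$$
This proves (ii). For (iii), apply (ii) to empirical risk minimization over $\mathcal F_0$, whose expected excess risk is at most $\mathbb E\max_{\mathcal F_0}(P-P_m)\ell_f$. ∎

## 6 Discussion and open problems

The overcomplete and infinite-dimensional settings are governed by one quantity, the effective sparsity $s_*$. Its three entries come from three ways of describing a dictionary on a sample: by its coordinates, by a sketch that preserves sparse combinations, and by a sketch that preserves an $\ell_1$ ball. Theorem 4 shows that the resulting exponents are optimal.

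Three gaps remain. First, the upper and lower bounds differ by logarithms and by the factor $\exp(C\sqrt{\log s_*}\log\log s_*)$, which comes from the rate and locality of the Reed–Muller code. Second, Theorem 4 requires $\min\{d,m/k\}\ge\lambda^{-6}+\mu^{-2}$, and better rates may hold outside that range. Third, Proposition 1 shows that a single-sample bound cannot rest on sparsity and incoherence alone, but we have not determined the optimal dependence on the margin $\tau$.

## Appendix A. Proof of the Sketching Stability Theorem

Let $\mathcal E(u,v)=\langle u,v\rangle-\langle\Psi u,\Psi v\rangle$. Fix $x=x_i$, $S$, $z$ and $\tilde z$ as in the definition of faithfulness. Write
$$u=x-Dz,\qquad\tilde u=x-D\tilde z,\qquad h=\tilde u-u=D(z-\tilde z).$$
The original and sketched objectives differ by half of $\mathcal E$ evaluated at the residual. So (3) and the approximate optimality of $\tilde z$ give
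$$\|h\|^2\le2\eta^2+\mathcal E(\tilde u,\tilde u)-\mathcal E(u,u)=2\eta^2+\mathcal E(h,u+\tilde u). \tag{8}$$
We also have
$$|\langle D_j,u\rangle-\langle\Psi D_j,\Psi\tilde u\rangle|\le\|h\|+|\mathcal E(D_j,\tilde u)|. \tag{9}$$
For the identity, $\mathcal E=0$, and faithfulness follows.

Comparison with $0$ gives $\|u\|\le1$ and $\|z\|_1\le1/(2\lambda)$. If $\|\Psi x\|\le2$, the sketched objective at $\tilde z$ is at most $3$. In that case
$$\|\Psi\tilde u\|\le\sqrt6,\qquad\|\tilde z\|_1\le3/\lambda .$$
Each of the two events below implies that all $\|\Psi x_i\|$ and $\|\Psi D_j\|$ are at most $2$.

**The size $p\eta^{-2}$.** Consider the subspaces spanned by one $x_i$ and $p+1$ atoms, with repetitions allowed. There are at most $Mk^{p+1}$ of them, each of dimension at most $p+2$. Let $T$ be the union of their unit spheres. Gaussian concentration gives $\mathbb E\sup_T|\langle g,v\rangle|\le C\sqrt{p\log(2kM)}$.

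By Lemma 2 and Markov's inequality, with probability at least $1/2$ the sketch changes all norms on $T$ by at most $\eta/12$. Since $\mathcal E$ is symmetric, this implies $|\mathcal E(v,v')|\le\frac\eta4\|v\|\|v'\|$ within each subspace. In particular, $\|\tilde u\|\le3$.

Now (8) gives $\|h\|^2\le2\eta^2+\eta\|h\|$, so $\|h\|\le2\eta$. The right side of (9) is then at most $3\eta$.

**The size $\lambda^{-2}\eta^{-4}$.** Let $T=\frac5\lambda\operatorname{conv}\{\pm x_i,\pm D_j\}$. Then $\mathbb E\sup_T|\langle g,v\rangle|\le C\lambda^{-1}\sqrt{\log(2kM)}$. With probability at least $1/2$, the sketch changes all norms on $T$ by at most $\eta^2/9$.

On this event, $|\mathcal E(v,v)|\le\eta^2$ for every $v\in T$ with $\|v\|\le4$. The vectors $u$, $\tilde u$ and $\tilde u\pm D_j$ all lie in $T$, and $\|\tilde u\|\le\sqrt6+1/9\le3$. So (8) gives $\|h\|^2\le4\eta^2$. Polarization gives $|\mathcal E(D_j,\tilde u)|\le\eta^2/2$, and the right side of (9) is again at most $3\eta$. ∎

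## Appendix B. Proof of the Ghost Sample Lemma

Let $P'_m$ be the empirical measure of an independent sample. Put $a=\gamma/5$ and $h'=h+\log(2/\delta)$. Condition on the $2m$ examples, and swap each pair between the samples independently with probability $1/2$.

For one of the given vectors, let $\bar v$ and $\bar v'$ be its averages on the two samples. Since $(v_i-v_i')^2\le v_i+v_i'$, Hoeffding's inequality shows that, with probability at least $1-e^{-h'}$,
$$\bar v'-\bar v\le\sqrt{\frac{2h'(\bar v+\bar v')}m}\le a(\bar v+\bar v')+\frac{h'}{2am}.$$
By a union bound, with probability at least $1-\delta/2$ every $f$ satisfies
$$(1-a)P'_mg_f^-\le(1+a)P_mg_f^++\frac{h'}{2am}. \tag{10}$$

For each fixed $f$, Chebyshev's inequality gives, with probability at least $1/2$,
$$P'_mg_f^-\ge Pg_f^--\sqrt{\frac{2Pg_f^-}m}\ge(1-a)Pg_f^--\frac1{2am}.$$
Suppose that the first sample admits an $f$ with
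$$(1-a)^2Pg_f^->(1+a)P_mg_f^++\frac{h'+1}{2am}.$$
Then (10) fails with conditional probability at least $1/2$. Such samples therefore have probability at most $\delta$. Finally, $(1+a)/(1-a)^2\le1+5a$ for $a\le1/5$. ∎

## Appendix C. Remaining proofs

*Proof of Corollary 1.* Add the ridge term to both the original and the sketched objective, and take $p=s=k$. The difference of the two objectives is unchanged. The left side of (8) gains the term $\mu\|z-\tilde z\|^2$, and its right side is at most $4\eta^2$ in each case of Appendix A. So $\|z-\tilde z\|\le2\eta/\sqrt\mu$. Comparison with $0$ gives $\|z\|\le1/\sqrt\mu$.

These two bounds replace the only uses of incoherence in Lemmas 5 and 6, which now hold for all of $\mathcal F$. Since $f=f_{[k]}$, Lemma 6 applies directly to $\ell_f$ and gives the upper bound.

For the lower bound, use $\Gamma=\sqrt\mu\,I_k$ in Lemma 9. The points have zero third component, so that component contributes exactly $\frac\mu2\|z\|^2$ to the objective. Deleting it from the atoms produces an elastic net encoder with the same codes.

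The remaining components have dimension at most $n+2s_*+C\log(2k)$. In Section 5.3 we have $n\le d/2$ and $s_*\le\sqrt d/\lambda\le\lambda^2d$, so they fit in $H$. The testing argument is unchanged. ∎

*Proof of Proposition 1.* Let $M=2m$, and let $e_0,e_0',e_1,\dots,e_M$ be orthonormal. Let the input be uniform on the points $(e_0+e_i)/\sqrt2$, for $i\in[M]$. Set $\sigma_i=1$ if the $i$th point occurs in the sample, and $\sigma_i=-1$ otherwise. Take $w=(0,0,1)$ and
$$D_1=\frac{e_0+e_0'}{\sqrt2},\qquad D_2=\frac{e_0-e_0'}{\sqrt2},\qquad D_3=\frac{e_0}{\sqrt2}+\frac1M\sum_i\sigma_ie_i .$$
The $2\times2$ Gram matrices show that $\mu_2(D)\ge(3-\sqrt5)/4>1/6$.

By (1), the code of a point with $\sigma_i=1$ is $(0,0,z_3)$, where
$$z_3=\frac{1/4+1/(\sqrt2M)}{1/2+1/M}\in(1/2,1).$$
The code of a point with $\sigma_i=-1$ is $(1/4,1/4,0)$. Both codes are unique, since the atoms are linearly independent.

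Use the loss $\ell(y,u)=\min\{1/2,(1/2-u)_+\}$. The empirical risk is $0$. At least half of the points are unseen and have loss $1/2$, so the true risk is at least $1/4$. ∎
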